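\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled, linesnumbered]{algorithm2e}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\VCD}{\mathrm{VCD}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{A Dichotomy for the Batched Set Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study unweighted set cover when the set system is known in advance and the requested elements arrive in $k$ batches. Covering each batch optimally on its own is $k$-competitive. We prove that every class of set systems closed under deleting elements and sets falls into one of two cases. Either the ratio $k$ is exactly optimal for every $k$, even for fractional algorithms, or a deterministic polynomial-time integral algorithm is $O(1)$-competitive for any number of batches. The second case occurs if and only if the class omits some tree and unions of $K$ sets have VC-dimension $O(K)$.

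The algorithm also yields a theorem with no closure assumption. On any set system, the optimal fractional or deterministic integral online ratio is bounded above and below by functions of two parameters, independently of the size of the system. One is the ratio on instances of optimum one, and the other is the loss incurred by sampling a dual solution. Finally, without the closure assumption, we show that batching can turn an unbounded ratio into a constant one, but not if the number of batches is at least a fixed power of the maximum frequency.
\end{abstract}

\section{Introduction}
\subsection{Background}
A set system consists of a ground set $X$ of $n$ elements and a family $\cS$ of $m$ subsets of $X$. In \textit{online set cover}, an adversary requests elements one at a time, and an algorithm must cover each of them by buying sets that it can never return. The problem admits a ratio of $O(\log m\log n)$ \cite{alon}, and its fractional version admits a ratio of $O(\log f)$ if every element lies in at most $f$ sets \cite{bn}. See \cite{dn,levin} for recent lower bounds against randomized algorithms.

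Mart\'{i}nez Mori and Samaranayake \cite{ms} introduced \textit{batched set cover}, in which several elements are requested at once. Related models appear in \cite{bgp,gkl}. Motivated by ridesharing, they asked what an algorithm gains by treating a batch as a whole, and they proposed the Vapnik--Chervonenkis (VC) dimension as the quantity that should govern the answer. They gave a lower bound of $H_{m-2^z+1}$ for batches of VC-dimension at least $z$, and experiments that suggest a constant factor gain from batching.

Behind this proposal lies a broader question: which property of a set system determines its competitive ratio? The closest answer we know is due to Even and Smorodinsky \cite{es}. In the equivalent language of hitting sets, they determine the deterministic ratio up to an additive one, provided that the union of any two intersecting ranges is a range. Other structural results give sufficient conditions for ratios that grow with the system, such as the $O(\log m)$ bound of Zhou, Cao and Zhang \cite{zcz} for systems with hereditarily sparse Delaunay graphs. We know of no earlier criterion for a bounded ratio that applies to all set systems.

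\subsection{Contributions}
Throughout, all sets have unit cost. As in \cite{alon,es}, the algorithm knows the set system but not the requests. Our lower bounds remain valid if memberships are revealed only on arrival, as in \cite{ms}, but our algorithms use the advance knowledge.

Our main result is a dichotomy for \textit{hereditary} classes, those closed under deleting elements and sets (Theorem~\ref{thm:dichotomy}). Suppose that, for a single value of $k$, fractional algorithms beat the trivial ratio $k$ on the class by any fixed margin. Then a deterministic polynomial-time integral algorithm is $O(1)$-competitive for any number of batches, even against the linear programming optimum. Thus the optimal ratio is either exactly $k$ for all $k$ or bounded, much as a shatter function is either exactly $2^k$ or polynomial \cite{sauer}. The ratio is bounded if and only if the class omits the system of root-to-leaf paths of some complete tree, and unions of $K$ sets have VC-dimension $O(K)$. So the VC-dimension does govern batched covering, but through unions of sets.

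Our second result concerns one arbitrary set system (Theorem~\ref{thm:fixed}). Consider two simple adversaries. The first stays inside a single set. The second is not adaptive: it requests each element independently, with probabilities given by a feasible dual solution. We show that if neither forces a large ratio, then no adversary does. The bound is exponential in the two parameters that measure these adversaries, and it does not depend on $n$, $m$ or the optimum. It follows that any class with a constant-competitive deterministic integral algorithm, however slow, has such an algorithm running in polynomial time, and has bounded integrality gap.

Lastly, we determine how few batches are needed before batching can make the difference between a bounded and an unbounded ratio. A constant ratio for $f^{\Omega(1)}$ batches implies a constant online ratio (Theorem~\ref{thm:many}), and this fails for $f^{o(1)}$ batches. Indeed, for every $k\ge2$ and every power of two $t\ge 2$, there is a system with at most $(kt)^{9t}$ sets whose ratio is $O(1)$ for $k$ batches and $\Omega(t)$ online (Theorem~\ref{thm:gain}).

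The main new ingredient is Algorithm~\ref{alg:main}. It builds a graph on the requests that arrive uncovered, and it runs an algorithm for the single-set game on every small connected group of them. Either the graph is sparse on average, and this is cheap, or it contains a dense linear hypergraph, from which we extract a hard instance.

\subsection{Organization}
Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:online} treats the online problem on a fixed set system. Section~\ref{sec:batched} turns to batches and proves the dichotomy. Section~\ref{sec:algorithms} gives a batched algorithm that outperforms all online algorithms on a random set system. Two proofs are deferred to the Appendix.

\section{Preliminaries}
\label{sec:prelim}
A set system $\Sigma=(X,\cS)$ is finite, $X$ is nonempty, and every element lies in some set. Its \textit{frequency} is the largest number of sets containing one element. A set or sequence of elements is \textit{coverable} if it lies in one member of $\cS$.

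For $x\in\mathbb{R}_{\ge0}^{\cS}$, write $\|x\|=\sum_S x_S$ and $x(v)=\sum_{S\ni v}x_S$. We say that $x$ covers $v$ if $x(v)\ge1$. A \textit{dual solution} is a vector $p\in[0,1]^X$ with $p(S)=\sum_{v\in S}p_v\le1$ for all $S\in\cS$. For $B\subseteq X$, let $\OPT(B)$ be the least number of sets that cover $B$, and let
\[
\LP(B)=\min\{\|x\| : x\text{ covers }B\}=\max\{p(B): p\text{ is a dual solution}\}.
\]

A \textit{fractional algorithm} is deterministic and maintains a coordinatewise nondecreasing vector $x$ that covers all batches seen so far. It is \textit{integral} if $x$ is always an integer vector. Running time is unrestricted unless stated otherwise. A randomized algorithm against an oblivious adversary gives a fractional algorithm by taking expectations, so our fractional lower bounds apply to it as well.

\begin{definition}[Competitive Ratios]
Let $\rho_k(\Sigma)$ be the least $c$ such that some algorithm pays at most $c\cdot\OPT(\beta_1\cup\beta_2\cup\cdots)$ on every sequence $\beta_1,\beta_2,\ldots$ of at most $k$ batches. Let $\rho(\Sigma)$ be the same quantity for arbitrarily many singleton batches. Superscripts $F$ and $I$ indicate the fractional and the integral model. For a class of set systems we take the supremum over its members.
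\end{definition}
Repeated requests can be ignored, so these minima exist by compactness. Clearly $1\le\rho_k\le\min\{k,\rho\}$ and $\rho^F_k\le\rho^I_k$. Also $\rho_k=\rho$ when $k\ge n$.

\begin{definition}[Two Parameters]
Let $\lambda(\Sigma)$ be the least cost that an online algorithm can guarantee on coverable request sequences; again there are versions $\lambda^F$ and $\lambda^I$. Let $R_p$ contain each $v\in X$ independently with probability $p_v$, and let
\[
\kappa(\Sigma)=\sup\left\{\frac{p(X)}{\Ex\,\OPT(R_p)} : p\neq0\text{ is a dual solution}\right\}.
\]
\end{definition}
Both parameters are at least $1$.

\begin{definition}[Subsystems and Trees]
A subsystem of $\Sigma$ is a set system $(Y,\{S\cap Y:S\in\mathcal{T}\})$, where $Y\subseteq X$ and $\mathcal{T}\subseteq\cS$ covers $Y$. A class is hereditary if it is closed under subsystems and isomorphism. For $b\ge2$, the elements of the tree $T_b$ are the words of length $1,\ldots,b$ over $\{1,\ldots,b\}$. For each word of length $b$, called a leaf, $T_b$ has a set consisting of its nonempty prefixes.
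\end{definition}

\begin{definition}[VC-dimension of Unions]
A family shatters $B$ if every subset of $B$ is the intersection of $B$ with a member of the family. Its VC-dimension $\VCD$ is the largest size of a shattered set. We write $\cS^{\cup K}$ for the family of unions of at most $K$ members of $\cS$.
\end{definition}
If $\VCD(\cS)$ is bounded, then $\VCD(\cS^{\cup K})=O(K\log K)$ \cite{behw}. The logarithm can be necessary \cite{ea}, even for halfspaces \cite{ckm}.

We impose no lower bound on the VC-dimension of the batches, because this changes $\rho_k$ by a factor of at most two whenever such batches exist. Indeed, a shattered set is coverable, so adding one fixed shattered set to every batch raises the optimum by at most one.

We use the following two published results.
\begin{description}
\item[$\epsilon$-net theorem \cite{hw,behw}.] There is a constant $c_0\ge1$ with the following property. Consider a family of VC-dimension at most $d$ on a finite probability space, where $d\ge1$, and let $0<\epsilon\le1/2$. With probability at least $1/2$, a sample of at least $c_0(d/\epsilon)\log_2(1/\epsilon)$ independent points meets every member of measure at least $\epsilon$.
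\item[Kahn's theorem \cite{kahn}.] For all $k\ge2$ and $\epsilon>0$ there is $\delta>0$ with the following property. Give the edges of a $k$-uniform hypergraph nonnegative weights $w_h$, with total weight at most $1$ through every vertex and at most $\delta$ through every pair of vertices. Then there are at least $(1-\epsilon)\sum_h w_h$ pairwise disjoint edges.
\end{description}

\section{Online Set Cover}
\label{sec:online}
\subsection{Lower Bounds}

\begin{lemma}
\label{lem:indep}
Let $\beta_1,\ldots,\beta_k$ be independent random batches. Suppose that for every $S\in\cS$ we have $|S\cap\beta_i|\le J$ for all $i$ and all outcomes, and $\sum_i\Ex|S\cap\beta_i|\le\eta$. Then every fractional algorithm has expected cost at least $\sum_i\Ex|\beta_i|/(J+\eta)$. In particular, $\rho^F\ge\kappa/2$.
\end{lemma}
\begin{proof}
Let $x^i$ be the solution after batch $i$, with $x^0=0$. Since $x^i$ covers $\beta_i$,
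\[
|\beta_i|\le\sum_S x^i_S\,|S\cap\beta_i|\le\sum_S x^{i-1}_S\,|S\cap\beta_i|+J\left(\|x^i\|-\|x^{i-1}\|\right).
\]
The vector $x^{i-1}$ is independent of $\beta_i$, and $x^{i-1}\le x^k$. Taking expectations and summing over $i$ gives $\sum_i\Ex|\beta_i|\le(\eta+J)\,\Ex\|x^k\|$. For the last claim, use the batches $R_p\cap\{v\}$, for $v\in X$ in any fixed order, with $J=\eta=1$. \qed
\end{proof}

A hypergraph is \textit{linear} if any two of its edges share at most one vertex.

\begin{definition}[Mesh]
Let $t\ge2$ and $a\ge1$ be integers. A $(t,a)$-mesh in $\Sigma$ is a linear $t$-uniform hypergraph $H$ on a nonempty set $V\subseteq X$ such that, for some integer $L\ge t$ and for $D=L^a$: i) every edge is coverable, ii) $|S\cap V|\le L$ for all $S\in\cS$, and iii) every degree lies between $D/(4t^2)$ and $D$.
\end{definition}

\begin{lemma}
\label{lem:meshkappa}
If $\Sigma$ has a $(t,5t)$-mesh, then $\kappa\ge t/(1+\ln t)$.
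\end{lemma}
\begin{proof}
Let $p_v=\deg(v)/(DL)$ on $V$ and $p_v=0$ elsewhere. This is a dual solution with $p(X)=t|H|/(DL)$, and $p_v\ge1/(4t^2L)\ge L^{-5}$ on $V$. Select each edge $h$, independently of everything else, with probability $\ln t/(DL\prod_{v\in h}p_v)\le(\ln t)/L\le 1$. For each selected edge contained in $R_p$, buy a set containing it. The expected cost is $|H|\ln t/(DL)=p(X)(\ln t)/t$.

Given $v\in R_p$, an edge through $v$ is selected and contained in $R_p$ with probability $(\ln t)/\deg(v)$. By linearity these events are independent, so $v$ stays uncovered with probability at most $1/t$. Covering the remaining elements one by one gives $\Ex\,\OPT(R_p)\le p(X)(1+\ln t)/t$. \qed
\end{proof}

\subsection{Algorithm}
Fix one of the two models and an integer $\Lambda\ge\lambda$, and let $\ell=2\Lambda$. For each nonempty coverable sequence $u$ of at most $\ell+1$ distinct elements, choose a vector $z^u$ that covers $u$ and has cost at most $\Lambda$, in such a way that $z^u$ does not decrease when $u$ is extended. In the integral model the vectors are integral. They exist by the definition of $\lambda$. For fixed $\Lambda$ they can be found in polynomial time: by one linear program in the fractional model, and by backward induction over the pairs $(u,z)$ in the integral model.

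Call such a sequence $(u_1,\ldots,u_i)$ a \textit{run} if $z^{(u_1,\ldots,u_j)}(u_{j+1})<1/2$ for all $1\le j<i$. Each element of a run raises the cost by more than $1/2$. Hence \textit{no run has length $\ell+1$}.

Algorithm~\ref{alg:main} has integer parameters $t\ge2$ and $a\ge1$. For $j\ge0$, let
\[
L_j=((j+1)t)^{\ell}\qquad\text{and}\qquad D_j=L_{j+1}^{\,a}.
\]
The algorithm maintains its solution $x$, the set $A$ of requests that arrived uncovered, a level for each element of $A$, and a hypergraph $H$ on $A$ with labeled edges. Initially $x=0$ and $A=H=\emptyset$. Two elements are \textit{adjacent} if they lie in a common edge of $H$. A run in $A$ is \textit{connected} if its elements induce a connected subgraph of the adjacency graph.

\begin{algorithm}[ht]
\SetAlgoLined
\tcc{On a request $\sigma$ with $x(\sigma)<1$:}
Add $\sigma$ to $A$ at level $0$\;
\While{some coverable $h\subseteq A$ consists of $t$ pairwise nonadjacent elements of a common level $j$}{
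Add $h$ to $H$ with label $j$\;
Move to level $j+1$ each element of $h$ that now lies in $D_j$ edges with label $j$\;
}
\For{every connected run $u$ in $A$}{
$x\gets\max\{x,2z^u\}$ coordinatewise\;
}
\caption{One step of the online algorithm.}
\label{alg:main}
\end{algorithm}

Each iteration of the while loop makes a new pair adjacent, so the loop ends. The hypergraph $H$ is always linear. The request is covered because $(\sigma)$ is a connected run. For fixed $\Lambda$, $t$ and $a$, the running time is polynomial.

\subsection{Analysis}
Fix a request sequence. Let $A$ and $H$ denote the final values, and let $Z_j$ be the set of elements of $A$ whose final level is at least $j$. The first lemma is a Ramsey-type argument, in the spirit of the bound of Fabia\'nski et al.\ \cite{fpst} on semi-ladders in unions. Their bound grows with the size of the solution. Here connectivity lets us avoid any such dependence.

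\begin{lemma}
\label{lem:load}
For all $S\in\cS$ and $j\ge0$, we have $|S\cap(A\setminus Z_{j+1})|<L_j$.
\end{lemma}
\begin{proof}
Let $W=S\cap(A\setminus Z_{j+1})$ and $q=(j+1)t$. At the end of any step, among any $q$ elements of $W$ that have arrived, some $t$ have the same level. Two of these are adjacent, because the while loop has stopped.

We claim that, for $1\le i\le\ell+1$, any $q^{i-1}$ elements of $W$ contain a run of length $i$ that is connected at the end of the step in which the last of these elements arrives. This is clear for $i=1$. Assume it for some $i\le\ell$, and split $q^i$ elements, in order of arrival, into $q$ consecutive blocks of equal size. Block $s$ contains a run $u^s$ of length $i$, and $x\ge2z^{u^s}$ from the end of that block onward.

Choose an element $v_s$ of each $u^s$. At the end of the last block, $v_s$ and $v_{s'}$ are adjacent for some $s<s'$. Since $v_{s'}$ arrived uncovered after block $s$, we have $z^{u^s}(v_{s'})<1/2$. So $u^s$ followed by $v_{s'}$ is a connected run of length $i+1$ inside $S$. This proves the claim. As no run has length $\ell+1$, we get $|W|<q^\ell$. \qed
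\end{proof}

\begin{lemma}
\label{lem:decay}
If $\Sigma$ has no $(t,a)$-mesh, then $|Z_{j+1}|\le|Z_j|/(2t)$ for all $j\ge0$.
\end{lemma}
\begin{proof}
The edges with label $j$ lie inside $Z_j$. Every element is in at most $D_j$ of them, and every element of $Z_{j+1}$ is in exactly $D_j$. Let $H'$ consist of those that avoid $Z_{j+2}$. Then
\[
|H'|\ge D_j|Z_{j+1}|/t-D_j|Z_{j+2}|.
\]
View $H'$ as a hypergraph on $Z_j\setminus Z_{j+2}$. By Lemma~\ref{lem:load}, every set contains at most $L_{j+1}$ of its vertices. Repeatedly delete a vertex of degree less than $D_j/(4t^2)$, together with its edges. A nonempty remainder would be a $(t,a)$-mesh with $L=L_{j+1}$. So nothing remains, and $|H'|\le D_j|Z_j|/(4t^2)$. Therefore
\[
|Z_{j+1}|\le t|Z_{j+2}|+|Z_j|/(4t).
\]
We finish by downward induction on $j$. The statement holds for large $j$, where $Z_{j+1}$ is empty. If it holds for $j+1$, then $t|Z_{j+2}|\le|Z_{j+1}|/2$, and the last display gives it for $j$. \qed
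\end{proof}

\begin{lemma}
\label{lem:cost}
Suppose that $\Sigma$ has no $(t,a)$-mesh, and let $r=\ell(a\ell+1)$. If $B$ is the set of requests, then Algorithm~\ref{alg:main} pays at most $32\,\ell^{2\ell+1}t^{\ell}(rt)^r\cdot\LP(B)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:decay}, $|Z_j|\le4^{-j}|A|$. By Lemma~\ref{lem:load}, putting weight $t^{-\ell}$ on each element of $A\setminus Z_1$ gives a dual solution. Hence $|A|\le\frac43|A\setminus Z_1|\le\frac43t^\ell\,\LP(B)$.

A connected run stays connected, and $\|2z^u\|\le\ell$. So the algorithm pays at most $\ell$ times the final number of connected runs. Charge each of them to one of its elements of highest final level. An element of final level at most $j$ has at most $\Delta_j=(j+1)tD_j\le((j+2)t)^{a\ell+1}$ neighbors. Thus a given element of final level $j$ lies in at most $(i-1)!\,\Delta_j^{i-1}$ connected $i$-subsets of $A\setminus Z_{j+1}$, and each of these has $i!$ orderings. Summing over $i\le\ell$, it is charged for at most $\ell^{2\ell}\Delta_j^\ell$ runs. Using $(j+2)^r\le r!\,e^{j+2}$, the total cost is at most
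\[
\ell^{2\ell+1}|A|\sum_{j\ge0}4^{-j}((j+2)t)^r\le\ell^{2\ell+1}(rt)^r|A|\,\frac{e^2}{1-e/4}\le24\,\ell^{2\ell+1}(rt)^r|A|.
\]
The bound on $|A|$ completes the proof. \qed
\end{proof}

\begin{theorem}
\label{thm:fixed}
For every set system, in both the fractional and the integral model,
\[
\max\{\lambda,\kappa/2\}\le\rho\le\exp\left(O\left(\kappa\lambda^2\log^2(2\kappa\lambda)\right)\right).
\]
The upper bound holds even against $\LP$. Given constant upper bounds on $\lambda$ and $\kappa$, the corresponding guarantee is achieved in polynomial time.
\end{theorem}
\begin{proof}
We have $\rho\ge\lambda$ by definition and $\rho\ge\kappa/2$ by Lemma~\ref{lem:indep}. Let $t\ge2$ be the least integer with $t/(1+\ln t)>\kappa$, so that $t=O(\kappa\log(2\kappa))$. By Lemma~\ref{lem:meshkappa} there is no $(t,5t)$-mesh. Lemma~\ref{lem:cost} with $a=5t$ and $\Lambda=\lceil\lambda\rceil$ gives the ratio $\exp(O(t\ell^2\log(t\ell)))$. The same argument works with upper bounds in place of $\lambda$ and $\kappa$. \qed
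\end{proof}

\begin{corollary}
If $\rho^I(\cC)\le c$ for a class $\cC$, hereditary or not, then a polynomial-time integral online algorithm pays at most $\exp(O(c^3\log^2(2c)))\cdot\LP$ on every member of $\cC$. In particular, the integrality gap on $\cC$ is bounded.
\end{corollary}

For integral algorithms measured against $\LP$, an exponential dependence on $\kappa$ is necessary. Take the combinatorial lines of $\{1,\ldots,f\}^N$ as elements, with one set for each point, containing the lines through it. Two lines share at most one point, so $\lambda^I\le2$. Also $\kappa\le2\rho^F=O(\log f)$ by \cite{bn}, and $\LP(X)\le f^{N-1}$. For large $N$, every set of at least half of the points contains a line \cite{fk}. Hence $\OPT(X)\ge(f/2)\,\LP(X)$.

\section{Batched Set Cover}
\label{sec:batched}
\subsection{General Case}

\begin{theorem}
\label{thm:many}
Suppose that $\Sigma$ has frequency at most $f$ and that $\rho_k\le c<k/2$ in one of the two models. Let $J=\lceil\log(2f)/\log k\rceil$. Then $\rho\le\exp(O(c^3J\log^2(2cJ)))$ in the same model.
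\end{theorem}
\begin{proof}
By Theorem~\ref{thm:fixed}, it suffices to show that $\lambda\le2c$ and $\kappa\le2c(J+1)$.

On a coverable sequence, simulate the batched algorithm and output twice its solution $x$. Pass a request $\sigma$ to it, as a singleton batch, only if $x(\sigma)<1/2$. Each such request raises $\|x\|$ by more than $1/2$, so fewer than $2c<k$ are passed. Hence $\lambda\le2c$.

Next, let $p$ be a dual solution, and let $R_1,\ldots,R_k$ be independent copies of $R_{p/k}$. Obtain $\beta_i$ from $R_i$ by removing every element that lies in a set $S$ with $|S\cap R_i|>J$. Given $v\in R_i$, a fixed set $S\ni v$ contains $J$ further elements of $R_i$ with probability at most $(p(S)/k)^J\le1/(2f)$. Hence $\sum_i\Ex|\beta_i|\ge p(X)/2$. The union of the $R_i$ can be coupled to lie inside $R_p$. Lemma~\ref{lem:indep} with $\eta=1$ now gives $c\,\Ex\,\OPT(R_p)\ge p(X)/(2(J+1))$. \qed
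\end{proof}

Consequently, if $k\ge f^\epsilon$ and $\rho_k\le c$, then $\rho$ is bounded in terms of $c$ and $\epsilon$. When $k\le2c$, this follows from the trivial bound $\rho\le f$ instead.

\subsection{Hereditary Classes}
We now show that each obstruction to Algorithm~\ref{alg:main} yields a subsystem whose ratio is almost $k$. The rank used in the next proof is modeled on Littlestone's optimal learning algorithm \cite{littlestone} and on the tree property of model theory \cite{shelah}.

\begin{lemma}
\label{lem:tree}
For $k\le b$ we have $\rho^F_k(T_b)\ge kb/(k+b)$. If $\Sigma$ has no subsystem isomorphic to $T_b$, then $\lambda^I(\Sigma)$ is bounded by a function of $b$.
\end{lemma}
\begin{proof}
Start at the empty word and, $k$ times, request the least covered child of the current word. The optimum is $1$. No set contains two siblings. So if the final cost is $c$, each request has coverage at most $c/b$ on arrival. Thus $c\ge k(1-c/b)$, which is the first claim.

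For the second claim, let $M$ be the square of the number of elements of $T_b$. The family of the collections $\{S\in\cS:v\in S\}$, for $v\in X$, has VC-dimension less than $b^b$, since $b^b$ shattered sets would give a copy of $T_b$. Apply the $\epsilon$-net theorem to this family, with $\epsilon=1/M$ and a normalized fractional cover as the measure. We obtain $g=g(b)$ such that $\LP(B)\le M$ implies $\OPT(B)\le g$.

Call $U\subseteq X$ \textit{$0$-rich} if it is coverable. Let $E_i(U)$ be the set of all $v$ such that $U\cup\{v\}$ is $i$-rich, and call $U$ \textit{$(i+1)$-rich} if $\LP(E_i(U))>M$. In that case, duality lets us fix a probability distribution on $E_i(U)$ under which every set has measure less than $1/M$.

Suppose that $\emptyset$ is $b$-rich. Going down the tree, we assign a random element $v_\alpha$ to every nonempty word $\alpha$. Let $U_\alpha$ be the set of elements assigned to the nonempty prefixes of $\alpha$. If $|\alpha|<b$ and $U_\alpha$ is $(b-|\alpha|)$-rich, draw the elements of the children of $\alpha$ independently from the corresponding distribution. This preserves the richness condition, so for each leaf $\zeta$ we can choose a set $S_\zeta\supseteq U_\zeta$ that depends only on $U_\zeta$.

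If $\alpha$ is not a prefix of $\zeta$, condition on all choices outside the subtree of $\alpha$. These determine $S_\zeta$ and the distribution of $v_\alpha$, so $\Pr[v_\alpha\in S_\zeta]<1/M$. By a union bound, in some outcome $v_\alpha\in S_\zeta$ holds exactly when $\alpha$ is a prefix of $\zeta$. The elements $v_\alpha$ are then distinct and form a copy of $T_b$, a contradiction.

So $\emptyset$ is not $b$-rich. The algorithm keeps a pair $(U,i)$ such that $U$ is not $i$-rich, starting from $(\emptyset,b)$. For each pair it buys at most $g$ sets covering $E_{i-1}(U)$. On a request $\sigma\notin E_{i-1}(U)$, it buys a set containing $\sigma$ and moves to $(U\cup\{\sigma\},i-1)$. On a coverable sequence $i$ never reaches $0$, so the cost is at most $b(g+1)$. \qed
\end{proof}

\begin{lemma}
\label{lem:meshk}
For every integer $k\ge2$ and every $c<k$ there is an integer $a$ with the following property. If every subsystem of $\Sigma$ has $\rho^F_k\le c$, then $\Sigma$ has no $(k,a)$-mesh.
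\end{lemma}
\begin{proof}
Choose $\epsilon\in(0,1/4)$ so small that $c(1+\epsilon)(1/k+4\epsilon)<1-4\epsilon$. Let $a\ge k$ be sufficiently large in terms of $k$ and $\epsilon$. Suppose that $H$ is a $(k,a)$-mesh on $V$, and fix a set $S_h\supseteq h$ for each edge $h$.

\textit{The instance.} For each $v\in V$ make three independent choices. Put $v$ in a set $U$ with probability $\epsilon/L$, mark it with probability $\epsilon\deg(v)/(kD)$, and give it a uniform color from $\{1,\ldots,k\}$. Let $R$ be the set of marked elements of $U$. With $\theta=\epsilon^2/(kDL)$, we have
\[
p_v:=\Pr[v\in R]=\theta\deg(v)\ge\frac{\epsilon^2}{4k^3L},\qquad\mu:=\Ex|R|=\theta k|H|.
\]
An edge is \textit{rainbow} if it has all $k$ colors, and \textit{clean} if it is rainbow and $S_h\cap U=h$. Let $Y$ be the union of the clean edges. If $Y\ne\emptyset$, the clean edges form a subsystem $\Sigma'$ on $Y$, which does not depend on the marks. Let $\beta_i$ consist of the marked elements of $Y$ of color $i$. Conditioned on $U$ and the colors, Lemma~\ref{lem:indep} applies to $\Sigma'$ with $J=1$ and $\eta=\epsilon$. Therefore
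\[
\Ex|R\cap Y|\le c(1+\epsilon)\,\Ex\,\OPT_{\Sigma'}(R\cap Y),
\]
where outcomes with $Y=\emptyset$ contribute zero.

Let $\nu$ be the largest number of disjoint clean edges inside $R$. Then $|R\cap Y|\ge k\nu$ and $\OPT_{\Sigma'}(R\cap Y)\le|R|-(k-1)\nu$. We show below that $\Ex\nu\ge(1-4\epsilon)\mu/k$. This gives $(1-4\epsilon)\mu\le c(1+\epsilon)(1/k+4\epsilon)\mu$, contrary to the choice of $\epsilon$.

\textit{The matching.} Call $h$ \textit{active} if it is rainbow and contained in $R$. This has probability $\gamma\prod_{v\in h}p_v$, where $\gamma=k!/k^k$. Give $h$ the weight $w_h=\theta/(\gamma\prod_{v\in h}p_v)$, so that the expected weight of the active edges is $\theta|H|=\mu/k$. Since $\theta\le L^{-a}$ and $L\ge2$,
\[
w_h\le\omega:=\gamma^{-1}(4k^3/\epsilon^2)^k\,2^{k-a}.
\]
We choose $a$ so that $\omega\le\min\{\delta,\epsilon^3/(4k)\}$, with $\delta$ from Kahn's theorem.

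Let $W_v$ be the weight of the active edges through $v$. Fix $v\in h$, and condition on $h$ being active and on its colors. By linearity, the other edges through $v$ are active independently, and each contributes $\theta/p_v=1/\deg(v)$ to the mean of $W_v$. So $W_v$ has mean at most $1+\omega\le1+\epsilon/2$ and variance at most $\omega$. By Chebyshev's inequality, $W_v>1+\epsilon$ with probability at most $4\omega/\epsilon^2\le\epsilon/k$. Under the same conditioning, $h$ fails to be clean with probability at most $\epsilon$, because $|S_h\cap V|\le L$.

Keep the active clean edges all of whose vertices have $W_v\le1+\epsilon$. Their expected weight is at least $(1-2\epsilon)\mu/k$. In every outcome, the weights $w_h/(1+\epsilon)$ on these edges satisfy the hypotheses of Kahn's theorem, since $H$ is linear. Hence
\[
\Ex\nu\ge\frac{(1-\epsilon)(1-2\epsilon)}{1+\epsilon}\cdot\frac{\mu}{k}\ge(1-4\epsilon)\frac{\mu}{k},
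\]
as required. \qed
\end{proof}

The next lemma brings in the VC-dimension. It is proved in the Appendix.

\begin{lemma}
\label{lem:vc}
i) If $d\ge1$ and $\VCD(\cS^{\cup K})\le dK$ for all $K\ge1$, then $\kappa=O(d)$. ii) If every subsystem of $\Sigma$ has an integral online algorithm that pays at most $C\cdot\LP$, then $\VCD(\cS^{\cup K})\le dK$ for all $K\ge1$, where $d$ depends only on $C$.
\end{lemma}

\begin{theorem}
\label{thm:dichotomy}
For a hereditary class $\cC$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\rho_k^F(\cC)<k$ for some $k$.
\item[(b)] $T_b\notin\cC$ for some $b$, and there is $d$ such that $\VCD(\cS^{\cup K})\le dK$ for all $(X,\cS)\in\cC$ and all $K\ge1$.
\item[(c)] For some constant $C$, a deterministic polynomial-time integral online algorithm pays at most $C\cdot\LP$ on every member of $\cC$.
\end{enumerate}
Hence either $\rho^F_k(\cC)=\rho^I_k(\cC)=k$ for every $k$, or both ratios are bounded independently of $k$.
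\end{theorem}
\begin{proof}
Assume (a); necessarily $k\ge2$. By Lemma~\ref{lem:tree}, the class omits some $T_b$, and so $\lambda^I$ is bounded on $\cC$. By Lemma~\ref{lem:meshk}, there is an $a$ such that no member has a $(k,a)$-mesh. Lemma~\ref{lem:cost}, in the integral model and with $t=k$, gives (c).

Assume (c). Then (a) holds for every $k>C$, and (b) follows from Lemma~\ref{lem:tree} and Lemma~\ref{lem:vc}\,\textit{ii}).

Assume (b). Lemma~\ref{lem:tree} bounds $\lambda^I$ and Lemma~\ref{lem:vc}\,\textit{i}) bounds $\kappa$. Theorem~\ref{thm:fixed} gives (c). \qed
\end{proof}

We give two applications. In the ridesharing example of \cite{ms}, the sets are meeting points and each rider accepts those within walking distance. If riders have different walking distances, nested intervals on a single street realize every $T_b$. The optimal ratio over such instances is therefore exactly $k$.

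On the other hand, suppose that throughout a hereditary class, the sets have only $O(|B|)$ distinct intersections with any nonempty $B\subseteq X$. A set of size $s$ shattered by $\cS^{\cup K}$ then satisfies $2^s\le\sum_{i\le K}\binom{O(s)}{i}$, so $s=O(K)$. Such a class has a constant competitive ratio if and only if it omits a tree.

\section{Batched Algorithms}
\label{sec:algorithms}
On a hereditary class with bounded ratio, an online algorithm already achieves a bounded ratio. On a single set system, an algorithm that sees whole batches can do far better than any online algorithm. We use a random system, which is constructed in the Appendix.

\begin{lemma}
\label{lem:random}
Let $k,t\ge2$ and $n=(kt)^{4t}$. There is a set system with $n$ elements and at most $n^2+n$ sets, each of size at most $t$, such that for all $Y\subseteq X$ and all integers $1\le j\le t$:
\begin{enumerate}
\item[(P1)] if $|Y|\ge n^{1-1/(2j)}$, then some set contains at least $j$ elements of $Y$;
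\item[(P2)] if $|Y|\le n^{1-1/j}$, then at most $|Y|/j$ sets contain $8j$ or more elements of $Y$.
\end{enumerate}
\end{lemma}

Let $t$ be a power of two. For $y\ge1$, let $j(y)$ be the least $j\in\{1,2,4,\ldots,t\}$ with $y\le n^{1-1/j}$, or $t$ if there is none. Algorithm~\ref{alg:batch} maintains a set $Y$, initially empty.

\begin{algorithm}[ht]
\SetAlgoLined
\tcc{On a batch $\beta$:}
\For{$\sigma\in\beta$}{
\If{no set bought so far contains $\sigma$}{
Add $\sigma$ to $Y$\;
Buy every set $S$ with $|S\cap Y|\ge8j(|Y|)$\;
}
}
Cover the elements added to $Y$ in this batch with the greedy algorithm\;
\caption{A batched algorithm for the system of Lemma~\ref{lem:random}.}
\label{alg:batch}
\end{algorithm}

\begin{theorem}
\label{thm:gain}
For every $k\ge2$ and every power of two $t\ge2$, there is a set system with at most $(kt)^{9t}$ sets such that $\rho^I_k\le104$ and $t/4\le\rho^F\le\rho^I\le t$.
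\end{theorem}
\begin{proof}
Use the system of Lemma~\ref{lem:random}. By (P1), for every $i\le t$ the greedy algorithm covers any $B\subseteq X$ with at most
\begin{equation}
\label{eq:greedy}
|B|/i+n^{1-1/(2i)}
\end{equation}
sets. For the dual solution $p\equiv1/t$, taking $i=t$ gives $\Ex\,\OPT(R_p)\le2n/t^2$. So $\kappa\ge t/2$, and $\rho^F\ge t/4$ by Lemma~\ref{lem:indep}. Buying one set for each request shows that $\rho^I\le t$.

Now run Algorithm~\ref{alg:batch} on at most $k$ batches. Let $y\ge1$ be the final size of $Y$, and let $j=j(y)$. A set is bought by the time it has $8j$ elements in $Y$, and it gains none afterwards. So the optimum is at least $y/(8j)$. If $j\ge2$, then $y>n^{1-2/j}$, and therefore
\begin{equation}
\label{eq:small}
n^{1-4/j}\le y\,n^{-2/t}\le y/(kj).
\end{equation}

First consider the sets bought inside the loop. Let phase $j'$ consist of the insertions after which $j(|Y|)=j'$. Nothing is bought in phase $t$, since sets have size at most $t$. By (P2), at most $\min\{y,n^{1-1/j'}\}/j'$ sets are bought in a phase $j'<t$. Phases $j$ and $j/2$ thus cost at most $3y/j$. By \eqref{eq:small}, all earlier phases together cost at most $2n^{1-4/j}\le y/j$.

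Next consider the greedy covers. If $j\le4$, they cost at most $y\le4y/j$ in total. If $j\ge8$, apply \eqref{eq:greedy} with $i=j/8$ to each of them. By \eqref{eq:small}, they cost at most $8y/j+kn^{1-4/j}\le9y/j$ in total. Altogether the algorithm pays at most $13y/j$, which is at most $104$ times the optimum. \qed
\end{proof}

For $t\le k$, the gap between the two ratios is $\Omega(\log m/\log k)$. The lower bound applies, already for one batch, to every algorithm that lists a batch in an order fixed in advance and passes it to an online algorithm. So the advantage of dedicated over sequential algorithms anticipated in \cite{ms} can be unbounded.

Theorem~\ref{thm:gain} also shows that the hypotheses in Section~\ref{sec:batched} are needed. If $k(f)=f^{o(1)}$, then for each $t$ we have $(k(f)t)^{9t}\le f$ once $f$ is large. So a constant ratio for $k(f)$ batches on systems of frequency at most $f$ does not bound the online ratio. Moreover, the systems with $k=2^t$ form a class on which $\rho_k$ is unbounded but at most $\max\{104,\log_2k\}$. So the dichotomy fails without heredity.

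We leave open the weighted case, and whether the fractional bound in Theorem~\ref{thm:fixed} can be made polynomial in $\lambda$ and $\kappa$.

\begin{thebibliography}{99}
\bibitem{alon} Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., Naor, J.: The online set cover problem. SIAM J. Comput. \textbf{39}(2), 361--370 (2009)
\bibitem{bgp} Bhawalkar, K., Gollapudi, S., Panigrahi, D.: Online set cover with set requests. In: APPROX/RANDOM, pp. 64--79 (2014)
\bibitem{behw} Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik--Chervonenkis dimension. J. ACM \textbf{36}(4), 929--965 (1989)
\bibitem{bn} Buchbinder, N., Naor, J.: The design of competitive online algorithms via a primal-dual approach. Found. Trends Theor. Comput. Sci. \textbf{3}, 93--263 (2009)
\bibitem{ckm} Csik\'os, M., Kupavskii, A., Mustafa, N.H.: Optimal bounds on the VC-dimension. arXiv:1807.07924 (2018)
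\bibitem{dn} Doron-Arad, I., Naor, J.: A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183 (2026)
\bibitem{ea} Eisenstat, D., Angluin, D.: The VC dimension of $k$-fold union. Inf. Process. Lett. \textbf{101}(5), 181--184 (2007)
\bibitem{es} Even, G., Smorodinsky, S.: Hitting sets online and unique-max coloring. Discrete Appl. Math. \textbf{178}, 71--82 (2014)
\bibitem{fpst} Fabia\'nski, G., Pilipczuk, M., Siebertz, S., Toru\'nczyk, S.: Progressive algorithms for domination and independence. arXiv:1811.06799 (2018)
\bibitem{fw} Floyd, S., Warmuth, M.K.: Sample compression, learnability, and the Vapnik--Chervonenkis dimension. Mach. Learn. \textbf{21}, 269--304 (1995)
\bibitem{fk} Furstenberg, H., Katznelson, Y.: A density version of the Hales--Jewett theorem. J. Anal. Math. \textbf{57}, 64--119 (1991)
\bibitem{gkl} Gupta, A., Kehne, G., Levin, R.: Random order set cover is as easy as offline. arXiv:2111.06842 (2021)
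\bibitem{hw} Haussler, D., Welzl, E.: $\epsilon$-nets and simplex range queries. Discrete Comput. Geom. \textbf{2}, 127--151 (1987)
\bibitem{kahn} Kahn, J.: A linear programming perspective on the Frankl--R\"odl--Pippenger theorem. Random Struct. Algorithms \textbf{8}(2), 149--157 (1996)
\bibitem{kw} Kleitman, D.J., Winston, K.J.: On the number of graphs without 4-cycles. Discrete Math. \textbf{41}, 167--172 (1982)
\bibitem{levin} Levin, R.: An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610 (2026)
\bibitem{littlestone} Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach. Learn. \textbf{2}, 285--318 (1988)
\bibitem{ms} Mart\'{i}nez Mori, J.C., Samaranayake, S.: The batched set cover problem. arXiv:1811.10767 (2018)
\bibitem{sauer} Sauer, N.: On the density of families of sets. J. Combin. Theory Ser. A \textbf{13}, 145--147 (1972)
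\bibitem{shelah} Shelah, S.: Simple unstable theories. Ann. Math. Logic \textbf{19}, 177--203 (1980)
\bibitem{zcz} Zhou, M., Cao, Y., Zhang, Z.: Optimal online hitting set for disks via Delaunay graphs. arXiv:2611.31034 (2026)
\end{thebibliography}

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:vc}, Part \textit{i}).}
\begin{proof}
Let $p\ne0$ be a dual solution and $s=p(X)$. We always have $\Ex\,\OPT(R_p)\ge\Pr[R_p\ne\emptyset]\ge1-e^{-s}\ge s/(1+s)$. This suffices if $s\le8c_0d$.

Otherwise let $K=\lfloor s/(4c_0d)\rfloor\ge s/(8c_0d)$. Under the measure $p/s$, the complement of a union of at most $K$ sets has measure at least $1-K/s\ge1/2$. These complements have VC-dimension at most $dK$. Draw $N$ independent samples from $p/s$, where $N$ is Poisson with mean $s$. Each $v$ appears independently with probability $1-e^{-p_v}\le p_v$, so the sample can be coupled to lie inside $R_p$.

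Since $s\ge8$, Chebyshev's inequality gives $N\ge s/2\ge2c_0dK$ with probability at least $1/2$. By the $\epsilon$-net theorem with $\epsilon=1/2$, the sample meets every complement with probability at least $1/4$ overall. In that event $\OPT(R_p)>K$. Hence $\Ex\,\OPT(R_p)\ge s/(32c_0d)$. \qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:vc}, Part \textit{ii}).}
The proof describes the purchases of an algorithm by its uncovered requests, as in sample compression \cite{fw}, and then counts containers, as in \cite{kw}.

\begin{proof}
Passing to a subsystem, we may assume that $X$ itself is shattered by $\cS^{\cup K}$. We must show that $n=O(K)$, where all constants may depend on $C\ge1$. Fix an order of $X$ and an algorithm for each subsystem. For every real $s\ge0$, at most $\exp(2\sqrt{ns})$ subsets of $X$ have size at most $s$. For $0<s\le n$ this follows from the bound $(en/s)^s$, and otherwise it is clear.

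We claim that there is a constant $c$ with the following property. For every real $K'>0$ there is a family $\mathcal{Q}_{K'}$ of at most $\exp(cn^{3/4}K'^{1/4})$ subsets of $X$, such that every union $U$ of at most $K'$ sets lies in some $Q\in\mathcal{Q}_{K'}$ with $|Q|\le4C^2|U|$. For $K'<1$ take $\{\emptyset\}$. Now assume the claim for $K'/2$, and let $U$ be the union of a family $\mathcal{F}$ of at most $K'$ sets.

In the subsystem $(U,\mathcal{F})$, the elements that lie in at least $2C$ sets have a fractional cover of cost at most $K'/(2C)$. By hypothesis they are covered by at most $K'/2$ members of $\mathcal{F}$, whose union we call $U'$. Choose $Q'\in\mathcal{Q}_{K'/2}$ with $U'\subseteq Q'$ and $|Q'|\le4C^2|U'|$. Then
\[
\sum_{S\in\mathcal{F}}|S\setminus Q'|\le2C|U\setminus Q'|.
\]

For $j\ge0$, the sets $S\setminus Q'$ with $S\in\cS$ and $2^j\le|S\setminus Q'|<2^{j+1}$, if there are any, form a subsystem on their union. It is determined by $Q'$ and $j$. Let $K_j$ be the number of members of $\mathcal{F}$ that give rise to such a set, so that $\sum_j2^jK_j\le2C|U\setminus Q'|$. Scan the union of these $K_j$ sets $S\setminus Q'$ in the fixed order. Pass an element to the algorithm of the subsystem only if it is still uncovered. The algorithm buys at most $CK_j$ sets. Hence the set $P_j$ of passed elements has size at most $CK_j$, and it determines the purchases.

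Let $Q$ be the union of $Q'$ and all purchases, over all $j$. Then $U\subseteq Q$ and
\[
|Q|\le4C^2|U'|+\sum_j2^{j+1}CK_j\le4C^2|U'|+4C^2|U\setminus Q'|\le4C^2|U|.
\]
The set $Q$ is determined by $Q'$ and the sets $P_j$. Since $K_j\le\min\{K',2Cn2^{-j}\}\le(2CnK')^{1/2}2^{-j/2}$, the logarithm of the number of choices for the sets $P_j$ is at most
\[
\sum_{j\ge0}2\left(Cn\,(2CnK')^{1/2}\,2^{-j/2}\right)^{1/2}=c_1n^{3/4}K'^{1/4},
\]
where $c_1$ depends only on $C$. The claim follows with $c=c_1/(1-2^{-1/4})$.

Finally, let $s=\lfloor n/(8C^2)\rfloor$. Every $s$-subset of $X$ is a union of at most $K$ sets, so it lies in some $Q\in\mathcal{Q}_K$ with $|Q|\le n/2$. Such a $Q$ contains at most a $2^{-s}$ fraction of all $s$-subsets. Thus $s\ln2\le cn^{3/4}K^{1/4}$, which gives $n=O(K)$. \qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:random}.}
\begin{proof}
Draw $n^2$ independent uniform tuples from $X^t$. The sets are their underlying sets, together with all singletons. Fix $j$ and a nonempty $Y$, and write $y=|Y|$ and $\xi=y/n$.

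For (P1), we have $y\ge\sqrt n\ge2t$. The first $j$ entries of a tuple are distinct elements of $Y$ with probability at least $(\xi/2)^j\ge2^{-t}n^{-1/2}\ge2/n$. So (P1) fails for some $Y$ and $j$ with probability at most $t2^ne^{-2n}<1/2$.

For (P2), singletons play no role, and a tuple has at least $8j$ entries in $Y$ with probability at most $2^t\xi^{8j}$. Since $\xi\le n^{-1/j}$, we have $n^22^t\le n^3\le\xi^{-3j}$. With $s=\lfloor y/j\rfloor+1$, the probability that $s$ tuples have this property is at most $(n^22^t\xi^{8j})^s\le\xi^{5js}\le\xi^{5y}$. There are at most $(e/\xi)^y$ sets $Y$ of size $y$, and $\xi\le n^{-1/t}=(kt)^{-4}$. So (P2) fails with probability at most $t\sum_{y\ge1}(e(kt)^{-16})^y<1/2$. Hence some outcome satisfies both properties. \qed
\end{proof}

\end{document}
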